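# Beating the Monte Carlo Rate for Inference via Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a log-linear model with $N$ states can be estimated with relative variance $1/t$ using $t$ calls to Maximum Inner Product Search (MIPS). We improve this rate quadratically, up to an arbitrarily small power of $N$. Suppose the features lie in the unit ball of $\mathbb R^d$ and the parameters have norm $O(\log N)$. For every $\gamma>0$, after polynomial preprocessing, a constant number of approximate MIPS calls and $\tilde O(d+N^\gamma\sqrt{dt})$ further time give the same variance. The estimates are exactly unbiased, even for adaptively chosen parameters. The method also gives gradients and exact samples, and it answers a question of Charikar, Kapralov and Waingarten on Gaussian kernel density estimation.

## 1. Introduction

Fitting or averaging a log-linear model means normalizing it many times, with the same states and changing parameters. When the number of states $N$ is large, it pays to preprocess them once so that each normalization is cheap.

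Mussmann & Ermon (2016, Theorem 3.2) did this by storing Gumbel noise in a MIPS index. If a search takes time $f(N)$, they obtain $t$ samples, or an unbiased estimate of the inverse partition function with relative variance $1/t$, in time $O(f(N)t)$. Relative error $\varepsilon$ therefore costs $\varepsilon^{-2}$ searches. A search with additive error $c$ can bias the result by a factor $e^c$, and the stored noise makes different queries dependent.

Later reductions retrieve $O(\sqrt N/\varepsilon)$ states (Mussmann et al., 2017), $O(\varepsilon^{-2}\log N)$ states (Mussmann et al., 2026), or $O(\varepsilon^{-2})$ states (Zharkov et al., 2026). The last paper assumes exact search. It also proves an $\Omega(\min\{N,\varepsilon^{-2}\})$ lower bound for attention, in a model without precomputed sums. Hashing-based estimators pay $\varepsilon^{-2}$ as well (Charikar & Siminelakis, 2019; Charikar et al., 2020).

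Discrepancy methods achieve the rate $\varepsilon^{-1}$ (Phillips & Tai, 2020). For parameters of norm $\beta$, however, their summaries have size $e^{(1+o(1))\beta}/\varepsilon$, up to dimension and logarithmic factors, and this is nearly tight (Liberty et al., 2026; Chen et al., 2026). A single state can dominate the model only when $\beta=\Omega(\log N)$. Once $\beta\ge\ln N$, none of the bounds above is smaller than $\min\{N,\varepsilon^{-2}\}$.

We obtain the rate $e^{\delta\beta}/\varepsilon$ for any constant $\delta>0$ (Theorem 3.4). A few searches select a stored sample of states. We then estimate *the error of that sample* from tables addressed by short random sketches of the parameters. The sampling error and the sketching error multiply. As an application, we give a polynomial-space structure for Gaussian kernel densities of value at least $\mu$, with query time $\tilde O(\mu^{-\gamma}(d+\sqrt d/\varepsilon))$ for any $\gamma>0$. Charikar et al. (2024) asked whether $\mathrm{poly}(d)/(\varepsilon\mu^{0.99})$ is possible, and Chen et al. (2026) list the dependence on $\varepsilon$ as open.

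The price is memory, which is polynomial for $\beta=O(\log N)$ but has a large exponent. The results are theoretical, and we report no experiments.

## 2. Background

### 2.1. Log-linear Models

There are at most $N\ge2$ states. State $i$ has a feature vector $\phi_i$ and a value vector $v_i$, both in the unit ball of $\mathbb R^d$ and known in advance. A query is a vector $\theta$ with $\|\theta\|\le\beta$, where $\beta\ge1$. Write

$$Z_\theta=\sum_i e^{\theta\cdot\phi_i},\qquad P_\theta(i)=e^{\theta\cdot\phi_i}/Z_\theta,\qquad \mathbb E_\theta[v]=\sum_iP_\theta(i)v_i .$$

Our four *targets* are $Z_\theta$, $Z_\theta^{-1}$, $\ln Z_\theta$ and $\mathbb E_\theta[v]$. The last is an attention output, and it equals $\nabla\ln Z_\theta$ when $v_i=\phi_i$. *Error* means relative error for the first two targets and Euclidean error for the others. Put $\kappa=1$ for the scalar targets and $\kappa=d$ for the vector target.

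We count operations on real numbers, including exponentials, rounding and random draws. We pad $d$ to a power of two. The notation $\tilde O$ hides factors polynomial in $\beta$, $1/\delta$ and $\log(Nd)$.

### 2.2. Maximum Inner Product Search

**Definition 2.1.** *A MIPS technique has additive error $c$ if, for every $q$ with $\|q\|\le\beta$, it returns a state $i$ with $q\cdot\phi_i\ge\max_jq\cdot\phi_j-c$. Its query time on at most $N$ vectors is $f(N)$.*

### 2.3. Poisson Products

If $M$ is Poisson with mean $m$, then $\mathbb E z^M=e^{m(z-1)}$. Let $X_1,X_2,\dots$ be independent of each other and of $M$, with common mean $s$, and let $F=\prod_{l\le M}(1+X_l/m)$. Then

$$\mathbb EF=e^s,\qquad\text{and}\qquad \mathbb EF^2=e^{2s+\mathbb EX_1^2/m}\ \text{ if the $X_l$ are identically distributed.}\tag{1}$$

This is the Poisson estimator (see Beskos et al., 2006).

## 3. Inference at the Rate $1/\varepsilon$ via MIPS

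Fix $\delta\in(0,1]$ and set

$$c=\delta\beta/8,\qquad h=2c,\qquad m=\lceil 8\beta/\delta+4\ln(2Nd)\rceil .$$

Thus $4\beta^2/m\le2h$ and $e^{4h}=e^{\delta\beta}$.

### 3.1. The Estimator

#### 3.1.1. Anchors

An *anchor* for $\theta$ is a list of scores $a=(a_i)$ with $|\theta\cdot\phi_i-a_i|\le h$ for all $i$. Given $a$, put $\bar Z=\sum_ie^{a_i}$ and $\nu_i=e^{a_i}/\bar Z$. If $a$ is an anchor for $\theta$, then

$$e^{-h}\bar Z\le Z_\theta\le e^h\bar Z,\qquad P_\theta(i)\le e^{2h}\nu_i.\tag{2}$$

We find anchors by matching pursuit (Mallat & Zhang, 1993).

**Lemma 3.1.** *There is a family $\mathcal A$ of $N^{O(1/\delta^2)}$ score lists, enumerable in advance, with the following property. For any $\|\theta\|\le\beta$, an anchor in $\mathcal A$ can be identified with $O(\delta^{-2})$ MIPS calls of additive error $c$.*

*Proof.* Start from $w=0$. Query $\theta-w$ and $w-\theta$, obtaining states $i$ and $j$. If some $u\in\{\phi_i,-\phi_j\}$ has $(\theta-w)\cdot u>c$, replace $w$ by $w+cu$ and repeat. Otherwise stop.

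Each update lowers $\|\theta-w\|^2$ by more than $2c^2-c^2=c^2$. So all queries have norm at most $\beta$, and there are at most $64/\delta^2$ updates. On stopping, $|(\theta-w)\cdot\phi_i|\le2c$ for all $i$, so $a_i=w\cdot\phi_i$ is an anchor. It is determined by the sequence of updates, and there are at most $(2N+1)^{64/\delta^2}$ such sequences. □

#### 3.1.2. Sketches

Next we estimate all the weights $e^{\theta\cdot\phi_i}$ from $O(m)$ bits of information about $\theta$. We use products of random sign projections (Kar & Karnick, 2012), computed with randomized Hadamard transforms (Ailon & Chazelle, 2009).

Draw independent uniform vectors $\xi_1,\xi_2,\ldots\in\{\pm1\}^d$, shared by all sketches. Each *sketch* independently draws a Poisson variable $M$ of mean $m$. For each $l\le M$, it draws a uniform row of the $d\times d$ Walsh–Hadamard sign matrix and a uniform $U_l\in[0,1)$. Let $\sigma_l$ be the entrywise product of that row with $\xi_l$, and define

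$$K_l=\left\lfloor\frac{\sigma_l\cdot\theta}\beta+U_l\right\rfloor,\qquad F_i=\prod_{l\le M}\left(1+\frac{\beta K_l\,(\sigma_l\cdot\phi_i)}m\right).$$

Once the sketch is drawn, the $F_i$ depend on $\theta$ only through the *address* $(K_1,\dots,K_M)$. An address is *short* if $\sum_{l\le M}(1+|K_l|)\le25m$. Writing each $K_l$ in signed unary shows that there are $2^{O(m)}$ short addresses.

**Lemma 3.2.** *Fix $\|\theta\|\le\beta$. Then $\mathbb E[F_i\mid\xi]=e^{\theta\cdot\phi_i}$ and $\mathbb EF_i^2\le e^{2\theta\cdot\phi_i+2h}$. The address is short with probability at least $1-e^{-m}$.*

*Proof.* Let $X_l=\beta K_l(\sigma_l\cdot\phi_i)$. Given $\sigma_l$, the integer $K_l$ has mean $\sigma_l\cdot\theta/\beta$ and variance at most $1/4$. Orthogonality of the Hadamard matrix gives $\mathbb E[\sigma_l\sigma_l^\top\mid\xi]=I$. Given $\xi$, the $X_l$ are therefore independent with mean $\theta\cdot\phi_i$, and (1) gives the first claim.

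Without conditioning, the $\sigma_l$ of one sketch are independent uniform sign vectors. Such a vector satisfies $\mathbb E(\sigma\cdot x)^4\le3\|x\|^4$. By Cauchy–Schwarz,

$$\mathbb EX_l^2\le\mathbb E[(\sigma_l\cdot\theta)^2(\sigma_l\cdot\phi_i)^2]+\beta^2/4\le4\beta^2,$$

and (1) gives the second claim.

Finally, $\mathbb Ee^{1+|K_l|}\le e^2\,\mathbb Ee^{|\sigma_l\cdot\theta|/\beta}\le2e^{5/2}<25$. Hence $\mathbb E\exp\sum_{l\le M}(1+|K_l|)\le e^{24m}$, and Markov's inequality gives the third claim. □

#### 3.1.3. Multiplying the Errors

Let $g_i=1$ for the scalar targets and $g_i=(1,v_i)$ for the vector target. Put $w_i=e^{\theta\cdot\phi_i}g_i$ and $W=\sum_iw_i$.

Draw $t_1$ independent states $i_1,\dots,i_{t_1}$ from $\nu$. For a list $u=(u_i)$ of scalars or vectors, define

$$S(u)=\frac1{t_1}\sum_{r=1}^{t_1}\frac{u_{i_r}}{\nu_{i_r}},\qquad\Delta(u)=\sum_iu_i-S(u).$$

Independently draw $t_2$ sketches $F^1,\dots,F^{t_2}$, and write $F^\tau g$ for the list $(F_i^\tau g_i)$. Our estimator is

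$$\hat W=S(w)+\frac1{t_2}\sum_{\tau=1}^{t_2}\Delta(F^\tau g).\tag{3}$$

Each correction $\Delta(F^\tau g)$ involves every state. For a given anchor, however, it depends on $\theta$ only through an address, so it can be tabulated.

Tables addressed by sketches come from nearest neighbor search (Indyk & Motwani, 1998; Kushilevitz et al., 2000). The algebraic form of (3) is that of doubly robust estimation (Robins et al., 1994). Related combinations of two estimators appear in Hutch++ (Meyer et al., 2021) and Scatterbrain (Chen et al., 2021). Here the tables give the variance of $t_1t_2$ pairs for the cost of $t_1+t_2$ terms.

**Lemma 3.3.** *If $a$ is an anchor for $\theta$, then $\mathbb E\|\hat W-W\|^2\le2e^{4h}Z_\theta^2/(t_1t_2)$.*

*Proof.* By linearity,

$$\hat W-W=\frac1{t_2}\sum_\tau\Delta(F^\tau g-w).$$

Given the sampled states and $\xi$, the summands are independent, and they have mean zero by Lemma 3.2. Thus

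$$\mathbb E\|\hat W-W\|^2=\frac1{t_2}\mathbb E\|\Delta(F^1g-w)\|^2 .$$

For fixed $u$, the quantity $S(u)$ is an average of $t_1$ independent unbiased estimates of $\sum_iu_i$. So $\mathbb E\|\Delta(u)\|^2\le t_1^{-1}\sum_i\|u_i\|^2/\nu_i$. Apply this conditionally on the sketch, and use $\|g_i\|^2\le2$, Lemma 3.2 and (2):

$$\mathbb E\|\hat W-W\|^2\le\frac2{t_1t_2}\sum_i\frac{\operatorname{Var}F_i^1}{\nu_i}\le\frac{2e^{2h}Z_\theta^2}{t_1t_2}\sum_i\frac{P_\theta(i)^2}{\nu_i}\le\frac{2e^{4h}Z_\theta^2}{t_1t_2}.\qquad\square$$

### 3.2. Algorithm

Algorithm 1 stores $Q$ independent copies of (3) at each of several sizes, with $Q$ fixed in the analysis. Algorithm 2 evaluates a random copy, a device due to Newman (1991) and used against adaptive queries by Cherapanamjeri & Nelson (2020). Algorithm 3 removes all bias by randomized telescoping (Rhee & Glynn, 2015).

**Algorithm 1: Initialization**

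1. Build a MIPS index on the features. For every $a\in\mathcal A$, store $a$, $\bar Z$ and an alias table for sampling from $\nu$.
2. For each $\kappa\in\{1,d\}$ and each power of two $n\le Nd$, build $Q$ independent *copies of size $n$* as follows.
   - Set $t_1=\lceil n\sqrt{\kappa/d}\rceil$ and $t_2=\lceil n\sqrt{d/\kappa}\rceil$.
   - Draw $t_2$ sketches and, for every $a\in\mathcal A$, a sample of $t_1$ states.
   - Store $\Delta(F^\tau g)$ for every $a$, every $\tau$ and every short address.

**Algorithm 2: Estimate of size $n$**

*Input:* parameters and an anchor for them.

1. Choose a uniformly random copy of size $n$ and compute its $t_2$ addresses.
2. If all are short, evaluate (3). Call its first coordinate $\hat Z$ and the remaining coordinates, if any, $\hat V$. Otherwise set $\hat Z=\bar Z$ and $\hat V=0$.
3. Let $Z'$ be the point of $[e^{-h}\bar Z,e^h\bar Z]$ nearest to $\hat Z$.
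4. According to the target, return $Z'$, $1/Z'$, $\ln Z'$, or the projection of $\hat V/Z'$ onto the unit ball.

**Algorithm 3: Unbiased estimate**

*Input:* $\theta$ and $\varepsilon$.

1. Let $n_0\ge1$ be the least power of two that is at least $C_0e^{\delta\beta}/\varepsilon$, for a large absolute constant $C_0$. If $n_0>Nd$, return the exact value.
2. Round the coordinates of $\theta$ toward zero to multiples of $1/(Nd^2)$, giving $\tilde\theta$. Find an anchor for $\tilde\theta$.
3. Let $J$ be least with $2^Jn_0>Nd$. For $j<J$, let $Y_j$ be the output of Algorithm 2 on $\tilde\theta$ with size $2^jn_0$. Let $Y_J$ be the exact target at $\theta$.
4. Draw independent Bernoulli variables $B_j$ with means $p_j=2^{-3j/2}$. Computing only the $Y_j$ that are needed, return

$$Y=Y_0+\sum_{j=1}^J\frac{B_j}{p_j}(Y_j-Y_{j-1}).$$

### 3.3. Analysis

#### 3.3.1. Runtime and Variance

**Theorem 3.4 (main theorem).** *Let $\delta\in(0,1]$, and take any MIPS technique with additive error $\delta\beta/8$. Apart from the MIPS index, Algorithm 1 uses time and space $N^{O(1/\delta^2)}e^{O(\beta/\delta)}d^{O(1)}$. With probability at least $1-N^{-3}$, the following hold simultaneously for all $\|\theta\|\le\beta$ and all $\varepsilon>0$.*

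*(a) For each target, Algorithm 3 is unbiased and has mean squared error at most $\varepsilon^2$. Its expected time is*

$$O(\delta^{-2}f(N))+\tilde O\!\left(d+e^{\delta\beta}\sqrt{\kappa d}\,/\varepsilon\right).$$

*(b) Any number $t$ of independent exact samples from $P_\theta$ can be drawn in expected time $O(\delta^{-2}f(N))+\tilde O(t\,d\,e^{\delta\beta/2})$.*

*The distributions and expectations in (a) and (b) refer only to fresh randomness drawn during the query.*

In particular, $\theta$ may depend on earlier answers, as it does in gradient descent.

For $\beta=C\ln N$ and constants $0<\gamma\le1\le C$, take $\delta=\gamma/C$. The space is then $N^{O(C^2/\gamma^2)}d^{O(1)}$. An unbiased estimate of $Z_\theta^{-1}$ with relative variance at most $1/t$ takes time

$$O(f(N))+\tilde O\big(d+N^\gamma\sqrt{dt}\big)\qquad\text{in place of}\qquad O(f(N)\,t).$$

*Proof.* **One copy.** Only $\xi_1,\dots,\xi_{25m}$ are ever used, since a sketch with $M>25m$ has no short address. All required projections $\sigma_l\cdot\theta$ therefore come from $25m$ fast Hadamard transforms. Algorithm 2 takes time

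$$\tilde O(d+t_1d+t_2\kappa)=\tilde O(d+n\sqrt{\kappa d}).$$

Fix $\theta$ and an anchor for it, and let $\rho=\|\hat W-W\|/Z_\theta$. By (2), $Z'/Z_\theta\in[e^{-2h},e^{2h}]$, so the error for every target is always at most $2e^{2h}$.

Suppose all addresses are short. Clipping does not move $\hat Z$ away from $Z_\theta$, so $|Z'-Z_\theta|\le\rho Z_\theta$. The three scalar errors are then at most $e^{2h}\rho$. For $V=Z_\theta\mathbb E_\theta[v]$ we have $\|V\|\le Z_\theta$, and

$$\left\|\frac{\hat V}{Z'}-\frac V{Z_\theta}\right\|\le\frac{\|\hat V-V\|+|Z'-Z_\theta|}{Z'}\le2e^{2h}\rho .$$

Projection onto the unit ball does not increase this error.

Some address fails to be short with probability at most $t_2e^{-m}\le n^{-2}$, because $t_2n^2\le(2Nd)^4$. Since $t_1t_2\ge n^2$, Lemma 3.3 bounds the mean squared error of a newly drawn copy by

$$(8e^{8h}+4e^{4h})/n^2\le12e^{8h}/n^2 .$$

**All parameters at once.** Fix a rounded vector $\tilde\theta$, an anchor for it in $\mathcal A$, a size $n$ and a target. The squared errors of the $Q$ copies are independent and lie in $[0,4e^{4h}]$. By Hoeffding's inequality, their average exceeds $16e^{8h}/n^2$ with probability at most $e^{-2Q/n^4}$.

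There are at most $(3\beta Nd^2)^d$ rounded vectors. For a suitable $Q=\tilde O(d(Nd)^4)$, a union bound shows that all these averages are at most $16e^{8h}/n^2$, except with probability $N^{-3}$. Condition on this event. Each copy has $|\mathcal A|\,t_2\,2^{O(m)}$ entries, and each entry is computable in time $\tilde O(Nd^2)$. This gives the preprocessing bound.

We have $\|\theta-\tilde\theta\|\le1/(Nd)\le1/n$. Rounding thus changes every weight $e^{\theta\cdot\phi_i}$ by a factor in $[e^{-1/n},e^{1/n}]$, and changes every target by an error of $O(1/n)$. Whichever valid anchor the searches produce, $Y_j$ has mean squared error $O(e^{2\delta\beta}/(4^jn_0^2))$ for the target at $\theta$.

**Removing the bias.** Given $Y_0,\dots,Y_J$, the mean of $Y$ telescopes to the exact value $Y_J$. So $Y$ is unbiased. Since the $B_j$ are independent, its mean squared error is at most

$$\sum_{j\ge1}\frac1{p_j}\,O\!\left(\frac{e^{2\delta\beta}}{4^jn_0^2}\right)=O\!\left(\frac{e^{2\delta\beta}}{n_0^2}\right)\le\varepsilon^2$$

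when $C_0$ is large enough.

Computing $Y_j$ costs $\tilde O(d+2^jn_0\sqrt{\kappa d})$. This includes $j=J$, since $Nd<2^Jn_0$. The series $\sum_jp_j2^j$ converges, which gives the expected time. If $n_0>Nd$, exact computation is already within that bound. This proves (a).

**Sampling.** Find an anchor for $\theta$ itself. Draw $i$ from $\nu$ and accept it with probability $e^{\theta\cdot\phi_i-a_i-h}\in[e^{-2h},1]$. Accepted states are independent with law $P_\theta$. Each takes at most $e^{2h}$ trials in expectation, and a trial costs $O(d)$. This proves (b). □

#### 3.3.2. Parameters of Large Norm

Without any norm bound, the Monte Carlo rate need only be paid for the probability mass far from the mode.

**Corollary 3.5.** *Allow arbitrary features, and take an exact MIPS technique for dimension $d+1$. Fix $\beta$, $\delta$ and $t\ge3$. After preprocessing that succeeds with probability at least $1-1/N$, for every fixed $\theta\in\mathbb R^d$ we can estimate $Z_\theta$ without bias and with relative variance at most*

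$$\varepsilon^2+\frac{p^2}{t-2},\qquad p=P_\theta\{i:\|\theta\|\,\|\phi_i-\phi_{i^*}\|>\beta\},$$

*where $i^*$ is the mode returned by MIPS. The variance includes stored Gumbel noise. The query time is that of Theorem 3.4(a) plus $O(f(N)t)$. The storage is at most $N^2$ of its structures and $O(N^2t)$ MIPS indices.*

*Proof.* For each state $i^*$ and each distance $R$ from $\phi_{i^*}$ to a feature vector, split the states into those within distance $R$ and the rest. For the first group, build the structure of Theorem 3.4 on the features $(\phi_i-\phi_{i^*})/R$, or store the group's size if $R=0$. For the second group, build $t$ indices, each appending an independent standard Gumbel variable to every feature vector.

Given $\theta$, find the mode and the largest stored $R$ with $R\|\theta\|\le\beta$. Estimate the first group's sum by querying $R\theta$ and multiplying by $e^{\theta\cdot\phi_{i^*}}$. If the second group is nonempty, query its indices with $(\theta,1)$, obtaining maxima $H_1,\dots,H_t$. The variables $e^{-H_j}$ are independent exponentials of rate $pZ_\theta$ (Mussmann & Ermon, 2016, Theorem 3.1). Hence $(t-1)/\sum_je^{-H_j}$ has mean $pZ_\theta$ and variance $p^2Z_\theta^2/(t-2)$. Add the two independent estimates. □

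#### 3.3.3. Comparison with Shortlists

A natural alternative is to store polynomially many coresets or other summaries, and let MIPS choose one. This cannot match our trade-off between time and memory.

An *$A$-shortlist scheme* is a communication protocol between a query algorithm, which knows $\theta$, and a memory, which knows the features (Miltersen et al., 1998). They share randomness, and the algorithm sends at most $A\log_2N$ bits in total. The algorithm may also make unlimited free MIPS calls with additive error 2, and must work for every such oracle.

**Theorem 3.6.** *Fix $C>0$ and $\alpha\in(0,1)$, and let $\beta=C\ln N$ and $\varepsilon=N^{-\alpha}$. For every sufficiently large constant $A$, there is a dimension $d=O(A\log N)$ in which the following holds as $N\to\infty$. Any $A$-shortlist scheme that returns $(1\pm\varepsilon)Z_\theta$ with probability $2/3$ must, in the worst case, read at least $N^{\zeta(A)-o(1)}/\varepsilon$ bits. Here $\zeta(A)\sim\alpha\ln\ln A/\ln A$ as $A\to\infty$.*

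A shortlist scheme with cost $N^\gamma/\varepsilon$ therefore needs $A\ge(1/\gamma)^{(\alpha-o(1))/\gamma}$ as $\gamma\to0$. Our method reads $\tilde O(N^\gamma/\varepsilon)$ numbers in these dimensions, with memory exponent $O(1/\gamma^2)$. It avoids the lower bound by making many small lookups. The proof is in the appendix.

## 4. Application to Kernel Density Estimation

For a finite set $X\subset\mathbb R^d$, let $\mathrm{KDE}(q)=|X|^{-1}\sum_{x\in X}e^{-\|x-q\|^2}$. The next result needs no norm bound and no oracle. It too is proved in the appendix.

**Theorem 4.1.** *Fix $\gamma>0$, and let $\varepsilon,\mu\in(0,1/2]$. There is a structure of size $(d/\varepsilon\mu)^{O_\gamma(1)}$ that, for any fixed $q$ with $\mathrm{KDE}(q)\ge\mu$, returns $(1\pm\varepsilon)\mathrm{KDE}(q)$ with probability at least $2/3$. Its expected time for a single query is*

$$\mu^{-\gamma}\big(d+\sqrt d/\varepsilon\big)\operatorname{polylog}(d/\varepsilon\mu).$$

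## 5. Conclusion

For parameters of logarithmic norm, inference through MIPS need not converge at the Monte Carlo rate. With polynomial memory, the number of searches is independent of the accuracy, and the remaining work is linear in $1/\varepsilon$. Approximate search and adaptive queries introduce no bias.

Two questions remain. We have not shown that the rate is optimal among all data structures, since Theorem 3.6 covers only schemes that send few address bits. It is also open how much of the gain survives with nearly linear memory.

## 6. Appendix

### 6.1. Proof of Theorem 3.6

We hide a random polynomial in the partition function. The argument combines an orthogonal system with concentration, as in Sherstov (2012). Chen et al. (2026) use polynomial expansions for a related one-way bound. Notation introduced here is local to this subsection.

We use three facts.

1. A set of more than $\sum_{j<r}\binom kj$ points of $\{\pm1\}^k$ realizes every sign pattern on some $r$ coordinates (Sauer, 1972). For $r=k/4$, this sum is at most $2^ke^{-k/8}$ by Hoeffding's inequality.
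2. A sum of $n$ independent uniform variables on $[-1,1]$ has density at most $1/\sqrt{2n}$ (Ball, 1986).
3. A 1-Lipschitz function of a uniform point of $[-1,1]^n$ falls $x$ below its mean with probability at most $e^{-\pi x^2/4}$. This follows from Gaussian concentration, since each coordinate is a $\sqrt{2/\pi}$-Lipschitz image of a standard Gaussian.

**Parameters.** Let $k$ be the least multiple of 4 that is at least $8A\log_2N$. Put

$$\Lambda=\frac{8ek}\beta,\quad D=\left\lfloor\frac{\ln(1/(1200\varepsilon))}{\ln\Lambda}\right\rfloor,\quad\lambda=\frac\beta{2\sqrt{kD}},\quad n=\binom kD,\quad n'=\binom{k/4}D .$$

As $N\to\infty$, the ratio $D/\ln N$ tends to $\eta=\alpha/\ln(64eA/(C\ln2))$. For large $A$ and then large $N$, we have $1\le D\le k/4$ and $\lambda\le1$. The bounds $n\le(ek/D)^D$, $n'\ge(k/(4D))^D$ and $\tanh\lambda\ge\lambda/2$ give

$$(\tanh\lambda)^D\sqrt{n'}/n\ge\Lambda^{-D}\ge1200\varepsilon,\tag{4}$$

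$$2^Dn\le\Lambda^D\Big(\frac\beta{4D}\Big)^D\le N,\qquad n'\ge\Lambda^D\Big(\frac\beta{32eD}\Big)^D=\frac{N^{\zeta(A)-o(1)}}\varepsilon.\tag{5}$$

Here $\zeta(A)=\eta\ln(C/(32e\eta))\sim\alpha\ln\ln A/\ln A$. The bound by $N$ uses $\alpha+\eta\ln(C/(4\eta))<1$, which holds for large $A$.

**The instance.** For each $D$-element set $T\subseteq[k]$, draw $y_T$ independently and uniformly from $[-1,1]$. Define $p_y(z)=\sum_Ty_T\prod_{j\in T}z_j$. Let $\tilde y$ be $y$ rounded toward zero to multiples of $1/(400n)$, so that $|p_y-p_{\tilde y}|\le1/400$ on $\{\pm1\}^k$.

The states are the pairs $(T,s)$ with $s\in\{\pm1\}^T$, extended by zeros to $\mathbb R^k$. There are at most $N$ of them by (5). For uniform $z\in\{\pm1\}^k$, set

$$\phi_{T,s}=\left(\frac s{\sqrt{2D}},\ \frac{\sqrt2}\beta\ln\Big(1+\frac{\tilde y_T}2\prod_{j\in T}s_j\Big)\right),\qquad\theta=\left(\frac{\beta z}{\sqrt{2k}},\ \frac\beta{\sqrt2}\right).$$

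Then $\|\theta\|=\beta$, and $\|\phi_{T,s}\|\le1$ for large $N$. The last feature coordinate has magnitude at most $1/\beta$. An oracle that ignores it has additive error at most 2 and reveals nothing about $y$, so we use that oracle. Summing over $s$ gives

$$Z_\theta=(2\cosh\lambda)^D\left(n+\tfrac12(\tanh\lambda)^Dp_{\tilde y}(z)\right).$$

Let $\tau=\sqrt{n'}/20$. By (4), a $(1\pm\varepsilon)$-estimate of $Z_\theta$ determines $p_{\tilde y}(z)$ to within $3\varepsilon n/(\tanh\lambda)^D\le\tau/20$. It thus gives a value $\hat p$ within $\tau/10$ of $p_y(z)$. Define the loss $\ell=\min\{1,|\hat p-p_y(z)|/\tau\}$. By averaging, we can fix the scheme's randomness so that

$$\mathbb E_{y,z}\,\ell\le1/3+1/10.\tag{6}$$

**Blocks.** Suppose the memory sends at most $b$ bits. The algorithm sends at most $k/8$, so there are at most $2^{b+k/8}$ transcripts. Each transcript has a set $U$ of vectors $z$ consistent with the algorithm's messages. On that transcript, $\hat p$ is a function of $z$ alone.

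Using fact 1, repeatedly remove from $U$ a *block*, meaning $2^{k/4}$ points that realize every sign pattern on some set $I$ of $k/4$ coordinates. Stop when at most $2^ke^{-k/8}$ points remain. The blocks do not depend on $y$, and there are at most $2^{b+2k}$ in total.

Fix a block, and let $L(y)$ be the average loss on it, using its transcript's function $\hat p$. Condition on all $y_T$ with $T\not\subseteq I$. By fact 2, the conditional mean of $L$ is at least $1-2\tau/\sqrt{2n'}>0.9$. The $n'$ monomials with $T\subseteq I$ are orthonormal on the block, so $L$ is $(1/\tau)$-Lipschitz in their coefficients. Fact 3 gives

$$\Pr[L(y)<0.8]\le e^{-\pi(\tau/10)^2/4}\le e^{-n'/60000}.$$

Suppose $2^{b+2k}e^{-n'/60000}\le0.1$. Then, with probability at least $0.9$, every block has average loss at least $0.8$. For each $y$, at most $2^{k/8}$ transcripts occur, and their sets $U$ partition the cube. Their blocks cover all but a fraction $(2/e)^{k/8}\le0.1$ of it. Thus $\mathbb E\ell\ge0.9\cdot0.9\cdot0.8$, contradicting (6).

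Hence $b\ge n'/60000-2k-4$, and (5) completes the proof. □

### 6.2. Proof of Theorem 4.1

We first replace MIPS by signed random projections (Charikar, 2002).

**Lemma 6.1.** *There is a random family of $N^{O(1/\delta^2)}$ score lists from which, for any fixed $\|\theta\|\le\beta$, an anchor is found in time $\tilde O(d)$ with probability at least $1-1/N$.*

*Proof.* Append a coordinate to $\theta/\beta$ to make a unit vector $u$, and let $x_i=(\phi_i,0)$. Draw $r=\lceil16\pi\delta^{-2}\ln(2N^2)\rceil$ standard Gaussian vectors $G_l$. The signs $b_l=\operatorname{sign}(G_l\cdot u)$ select one of the $2^r$ lists

$$a_i=\frac{\beta\sqrt{\pi/2}}r\sum_{l=1}^rb_l\,G_l\cdot x_i .$$

Split $x_i$ into its components along and perpendicular to $u$. Then $b_lG_l\cdot x_i=(u\cdot x_i)|G_l\cdot u|+b_lG_l\cdot x_i^\perp$, and the two terms are independent. The mean is $\sqrt{2/\pi}\,u\cdot x_i$. By Gaussian concentration, the centered variable is subgaussian with variance parameter $(u\cdot x_i)^2+\|x_i^\perp\|^2\le1$. Hence

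$$\Pr[|a_i-\theta\cdot\phi_i|>\delta\beta/4]\le2e^{-r\delta^2/(16\pi)}\le N^{-2}.$$

Take a union bound over $i$. □

The proof of Theorem 3.4(a) uses only the size of $\mathcal A$ and the validity of the selected anchor. It therefore holds with this family and no MIPS calls, conditionally on finding an anchor.

**Finding a center.** Replace $X$ by $N=\lceil C_1/(\varepsilon^2\mu)\rceil$ independent uniform draws, for a large constant $C_1$. Kernel values lie in $[0,1]$. By Chebyshev's inequality, with probability at least $0.95$ the new density $\lambda$ at $q$ is within a factor $1\pm\varepsilon/4$ of the old one. In that case $\lambda\ge\mu/2$.

Let $L=\ln(4/\mu)$. At least a fraction $\mu/4$ of the points then lie within $\sqrt L$ of $q$. A further sample of $O(1/\mu)$ points contains one of them with probability at least $0.95$. For a large enough constant $\Gamma=\Gamma(\gamma)\ge2$, locality sensitive hashing on this sample returns a point $p$ within $\Gamma\sqrt L$ of $q$ with probability at least $0.95$. It takes polynomial space and time $d\mu^{-\gamma}$ up to logarithmic factors (Indyk & Motwani, 1998). We build the following structures for every possible $p$.

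**Shells.** Let $R_j=2^{j+1}\Gamma\sqrt L$. Shell 0 holds the points within $R_0$ of $p$. Shell $j\ge1$ holds those at distance in $(R_{j-1},R_j]$, all of which are at least $R_j/4$ from $q$.

Discard the shells $j\ge1$ with $e^{-R_j^2/16}\le\varepsilon\mu/8$. This changes the density by at most $\varepsilon\lambda/4$. There remain $O(\log N)$ shells, each with $R_j^2=O_\gamma(\log N)$.

In shell $j$, use

$$\phi(x)=\frac1{\sqrt2}\left(\frac{x-p}{R_j},\,-\frac{\|x-p\|^2}{R_j^2}\right),\qquad\theta=\sqrt2\,\big(2R_j(q-p),\,R_j^2\big).$$

Then $\|\phi(x)\|\le1$, $\|\theta\|\le\beta_j:=2R_j^2$, and $e^{-\|x-q\|^2}=e^{-\|q-p\|^2}e^{\theta\cdot\phi(x)}$. Each shell's contribution is thus a known multiple of a partition function.

**Accuracy and time.** Put $\delta=\min\{1/64,\gamma/(8\Gamma^2)\}$ and $\varepsilon'=\varepsilon/40$. Apply Theorem 3.4(a) with Lemma 6.1, asking for accuracy $\varepsilon'$ in shell 0 and $\varepsilon'e^{\delta\beta_j}$ in shell $j\ge1$. The space is polynomial because $\beta_j=O_\gamma(\log N)$. Since $e^{\delta\beta_0}\le(4/\mu)^\gamma$, the total time is as claimed.

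For large $C_1$, the anchors and structures used by this query all succeed with probability at least $0.95$. In that case, the estimated contribution of shell 0 has standard deviation at most $\varepsilon'\lambda$. For shell $j\ge1$, the standard deviation is at most

$$\varepsilon'e^{2\delta R_j^2-R_j^2/16}\le\varepsilon'e^{-R_j^2/32}\le\varepsilon'(\mu/4)^j .$$

The sum has standard deviation at most $2\varepsilon'\lambda$. By Chebyshev's inequality, its error exceeds $\varepsilon\lambda/4$ with probability at most $0.04$. The failure probabilities total less than $1/3$, and the sampling, truncation and estimation errors combine to a factor within $1\pm\varepsilon$. □
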